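# ON TRAINING DEEP NORMALIZED LINEAR ATTENTION TO MATCH THE KALMAN FILTER IN CONTEXT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We prove that next-token training makes a deep attention network predict an unknown, partially observed linear dynamical system (LDS) nearly as well as the Kalman Filter that knows the system. The network stacks normalized causal linear attention layers, each of which reads a window of recent observations. Its weights are trained jointly by gradient flow on the population squared loss, from zero value matrices and random key-query matrices. The guarantee covers every prior over Gaussian systems with bounded parameters that one fixed differencing filter makes uniformly stable. This class includes all symmetric systems of spectral radius at most one, as well as integrated systems whose outputs grow polynomially. On sequences of length $T$, the mean squared distance to the Kalman predictions is $O(T^{-\alpha}\log T)$, with $\alpha=1/3$ for uniformly stable systems and $\alpha=1/5$ for symmetric ones. Depth and training time are polynomial in $T$ for multi-head layers with a common initialization and geometrically initialized residual gates. Plain single-head layers also succeed, with an exponential depth bound. Both results follow from a regret theorem for the trained network that requires no independence, stationarity or mixing.

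## 1 INTRODUCTION

This paper asks whether *training* produces attention networks that learn dynamical systems in context. The motivating data are the outputs of a noisy LDS,

$$
x_{t+1}=Ax_t+w_t,\qquad y_t=c^\top x_t+v_t, \tag{1}
$$

where $x_1\sim\mathcal N(0,\Sigma_1)$, $w_t\sim\mathcal N(0,\Sigma_w)$ and $v_t\sim\mathcal N(0,\sigma_v^2)$ are independent. Each sequence comes from a different system, whose parameters the network never sees.

When the parameters are known, the Kalman Filter (KF) is the optimal predictor. Du et al. (2023) observed that a transformer trained on many such systems competes with the KF on new ones. Vladarean et al. (2026) began to explain this observation. They proved that, for a window of size one, the optimal single linear attention layer takes a step of Gradient Descent on an autoregressive loss. They left open longer windows, multiple layers and the causal pretraining objective. They also pointed out that the available multi-layer constructions come with no guarantee that training finds them.

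Such a guarantee faces two obstacles. First, the loss of a deep network is nonconvex, and its intermediate predictions need not resemble the iterates of any algorithm. Second, the context is not a sample from the law of the query. For marginally stable systems, averages over the context need not even converge.

The causal objective removes the second obstacle. Place a Gradient Descent head on top of *any* predictor, and sum its correlation with the residual over all positions. The sum telescopes to a squared norm, up to a diagonal correction, on every sequence. This gives a fixed direction in weight space that lowers the loss of any predictor with substantial regret. We overcome the first obstacle by showing that the last layers keep access to this direction for long enough, whatever the earlier layers do. Our contributions are the following.

**C1.** Lemma 4.1 gives the descent direction. It applies to any sequence distribution with finite moments.

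**C2.** Theorem 4.1 shows that population gradient flow on our normalized architecture reaches the loss of the best bounded autoregression chosen *in hindsight for each sequence*, up to an error of order $T^{-1/2}$. The depth and time are polynomial for a gated initialization. For a plain initialization, the depth bound is exponential.

**C3.** Theorem 4.2 deduces that the trained network matches the KF, on average over positions and systems, under Assumption 3.1. Unit roots and Jordan blocks at fixed frequencies are allowed. To our knowledge, this is the first proof that training a multi-layer attention network yields in-context parity with the KF.

## 2 RELATED LITERATURE

**In-context learning of dynamical systems.** Von Oswald et al. (2023) construct attention layers that optimize an autoregressive loss. Sander et al. (2024) and Zheng et al. (2024) analyze one-layer optima and training dynamics on noiseless systems. For noisy, fully observed, stable systems, Cole et al. (2025) construct a network of depth $O(\log T)$ with error $O(\log T/T)$, and give a lower bound for a class of single layers. Zhou et al. (2025) bound the power of linear attention on autoregressive data. Sattar et al. (2026) show that two-layer linear autoregressive models can learn the Kalman state estimates of a given system. None of these works proves that training a deep network yields an in-context filter.

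**Training dynamics of attention.** Zhang et al. (2024) prove convergence of gradient flow for one layer and i.i.d. Gaussian regression. Gatmiry et al. (2024) treat a looped linear transformer with restricted weights on isotropic Gaussian regression. For general deep transformers, Gao et al. (2024) obtain mean-field convergence under further conditions on the flow. Barboni et al. (2026) and Herty & Liu (2026) obtain local convergence from a nondegenerate tangent kernel. We need neither a mean-field limit nor a small initial loss.

**Online prediction and boosting.** Several of our ingredients have precedents.

- The telescoping identity in Lemma 4.1 is the one used in defensive forecasting (Vovk et al., 2005).
- Błasiok et al. (2023) show that local optimality of a loss implies calibration.
- Huang et al. (2018) and Nitanda & Suzuki (2018) view residual layers as boosting steps, but train them one at a time.
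- The gates are those of Bachlechner et al. (2021). Their conservation law is the balancedness of Du et al. (2018).
- Autoregressive approximation of the KF is studied by Kozdoba et al. (2019) and Tsiamis & Pappas (2023). Our version combines classical differencing with a pigeonhole argument in the spirit of Sharan et al. (2018).

## 3 PROBLEM FORMULATION & ASSUMPTIONS

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_F$, $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. For sequences $z,z'$ of length $T$,

$$
|z|_T^2:=\frac1T\sum_t|z_t|^2,\qquad \langle z,z'\rangle_E:=\mathbb E\,\frac1T\sum_t z_t^\top z_t',\qquad \|z\|_E^2:=\langle z,z\rangle_E .
$$

Positions are denoted by $t$ and $i$, layers by $l$ and $j$, and training time by $\zeta$. We set $y_t=0$ for $t\le0$.

**Token construction.** Let $\bar y_t:=(y_{t-1},\dots,y_{t-s})$ be the window at position $t$. Each position also carries a hidden state $h_t\in\mathbb R^m$, whose first coordinate is the current prediction of $y_t$. Let $\chi:\mathbb R^m\to\mathbb R^m$ keep the first coordinate and apply $\tanh$ to the others. The query token and the key-value token are

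$$
q_t:=(\bar y_t,\chi(h_t),0),\qquad k_t:=(\bar y_t,\chi(h_t),y_t)\ \in\mathbb R^p,\qquad p:=s+m+1 .
$$

These are the tokens of Vladarean et al. (2026) with a hidden state added. Every position now serves once as a query, with its label masked.

**Transformer architecture.** Fix any number $\sigma^2\ge m+(s+1)\|y\|_E^2$, and put $\tau:=5T\sigma^2$. A head with key-query matrix $Q\in\mathbb R^{p\times p}$ computes

$$
\operatorname{Att}(h;Q)_t:=\frac1{\tau_t}\sum_{i<t}(q_t^\top Qk_i)\,k_i,\qquad \tau_t:=\tau+|q_t|^2+\sum_{i<t}|k_i|^2 . \tag{2}
$$

This is causal linear attention with the running token energy added to its usual constant denominator. For $H$ heads $\mathbf Q=(Q_1,\dots,Q_H)$, collect the features

$$
F(h;\mathbf Q)_t:=\big(q_t,\operatorname{Att}(h;Q_1)_t,\dots,\operatorname{Att}(h;Q_H)_t\big).
$$

The network starts from $h^0=0$ and applies $L$ residual layers,

$$
h^l_t=h^{l-1}_t+a_lV_l\,F(h^{l-1};\mathbf Q_l)_t,\qquad a_l\in\mathbb R,\quad V_l\in\mathbb R^{m\times(H+1)p}. \tag{3}
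$$

Its output $u_t$ is the first coordinate of $h_t^L$, and depends only on $y_1,\dots,y_{t-1}$. The layers write to the hidden state and leave the observations unchanged. No sparsity or symmetry is imposed on $V_l$ or $\mathbf Q_l$.

The normalization makes each layer Lipschitz, even for unbounded data. The proof is in Appendix A.

**Lemma 3.1.** *Let $\|\mathbf Q\|_F\le2$. For every sequence $y$, all $h,h'$ and all $\mathbf Q'$,*

$$
\begin{aligned}
|F(h;\mathbf Q)|_T&\le3|q(h)|_T,\\
|F(h;\mathbf Q)-F(h;\mathbf Q')|_T&\le\|\mathbf Q-\mathbf Q'\|_F\,|q(h)|_T,\\
|F(h;\mathbf Q)-F(h';\mathbf Q)|_T&\le23\,|h-h'|_T .
\end{aligned}
$$

**Loss function and training paradigm.** Throughout, $y$ has finite moments of all orders. The trainable parameters $\theta$ follow gradient flow on the causal pretraining loss,

$$
\mathcal L(\theta):=\frac1{2T}\sum_{t=1}^T\mathbb E\,(y_t-u_t)^2,\qquad \dot\theta=-\nabla\mathcal L(\theta). \tag{4}
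$$

There is no regularizer, auxiliary loss or layerwise schedule. Fix $\delta\in(0,1)$ and let $N_0:=\lceil24p^2\log(25p^4/\delta)\rceil$. Call a random $p\times p$ matrix *standard* if its entries are i.i.d. uniform on $[-1/p,1/p]$. We consider two models, both with $V_l(0)=0$.

- **Gated model.** There are $H=N_0$ heads. Draw independent standard matrices $Z_1,\dots,Z_H$, and set $\mathbf Q_l(0)=(Z_1,\dots,Z_H)/\sqrt H$ and $a_l(0)=2^{-l}$ in every layer. All $a_l,V_l,\mathbf Q_l$ are trained, and the layers are not tied.
- **Plain model.** There is one head, and $a_l\equiv1$. The matrices $\mathbf Q_l(0)$ are independent and standard. All $V_l,\mathbf Q_l$ are trained.

**Data distribution.** For the comparison with the KF, each sequence is generated by (1) with parameters drawn from a prior. The prior is arbitrary, subject to the following condition on its support.

**Assumption 3.1** (LDS family). *The state dimension is $d$. There are $\kappa\ge1$ and a real polynomial $\pi$ of degree $K$, with $\pi(0)=1$ and all roots on the unit circle, such that almost surely*

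$$
\|A\|,\ |c|,\ \|\Sigma_1\|,\ \|\Sigma_w\|,\ \sigma_v^2,\ \sigma_v^{-2}\le\kappa,\qquad \sum_{j\ge0}\|\tilde\pi(A)A^j\|^2\le\kappa,
$$

*where $\tilde\pi(z):=z^K\pi(1/z)$. Let $\omega$ be the largest multiplicity of a root of $\pi$, with $\omega=0$ if $\pi=1$.*

The network is not given $\pi$, and observability is not needed. The summability condition holds in three familiar cases.

1. For uniformly exponentially stable systems, take $\pi=1$.
2. For symmetric $A$ with $\|A\|\le1$, take $\pi=1-z^2$. Indeed, $(1-a^2)|a|^j\le2/(j+2)$ on $[-1,1]$. This covers settings (a)–(c) of Vladarean et al. (2026), as well as random walks. It extends to real spectra whose eigenvector matrices have bounded condition number.
3. For $A=A_1\oplus A_2$ with $A_1$ uniformly stable and $\tilde\pi(A_2)=0$, the condition holds with that $\pi$. This covers stochastic trends and seasonal components of any fixed order.

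## 4 CONVERGENCE OF END-TO-END TRAINING

We first treat an arbitrary sequence distribution. A *benchmark* consists of a vector $f\in\mathbb R^s$, a matrix $M$ with $s$ columns, and numbers $B,R>0$. Writing $\phi_t:=M\bar y_t$, we require

$$
\frac1T\sum_t\mathbb E\big[(\tau+y_t^2)\,|\phi_t|^2\,\mathbf 1\{|\phi_t|>R\}\big]\le R^2 . \tag{5}
$$

Any almost sure bound $R$ on $|\phi_t|$ satisfies (5). The benchmark loss is

$$
\mathcal L^\star:=\mathbb E\min_{|\beta|\le B}\ \frac1{2T}\sum_{t=1}^T\big(y_t-f^\top\bar y_t-\beta^\top\phi_t\big)^2 . \tag{6}
$$

The minimum is inside the expectation, so $\beta$ is fitted to each sequence in hindsight. Ordinary autoregression corresponds to $f=0$ and $M=I$. Other choices allow the data to be differenced first.

We call $\varepsilon\in(0,1]$ *admissible* if

$$
T\ge64B^2R^2(\mathcal L^\star+1)/\varepsilon^2 . \tag{7}
$$

**Lemma 4.1.** *Let $\varepsilon$ be admissible and $\lambda:=20B^2\sigma^2/\varepsilon$. Let $h$ be any random hidden sequence, with first coordinate $u$ and residual $r:=y-u$. Suppose that*

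$$
\mathcal L^\star+\varepsilon\le\tfrac12\|r\|_E^2\le\tfrac12\sigma^2 .
$$

*Then $\langle r,g\rangle_E\ge\varepsilon/2$, where*

$$
g_t:=f^\top\bar y_t-u_t+\frac{\lambda}{\tau_t}\sum_{i<t}(\phi_t^\top\phi_i)\,r_i . \tag{8}
$$

The last term of (8) is a preconditioned gradient step computed from the earlier residuals. A single attention head produces it, with weights that depend neither on $h$ nor on the sequence. Thus one fixed direction improves every predictor that falls short of the benchmark.

Lemma 4.1 alone does not imply convergence. A layer sees this direction only while it and the layers above it are close to the identity, and training uses up such layers. The next theorem shows that the loss reaches the benchmark before they run out.

**Theorem 4.1.** *Let $y$ be any random sequence with finite moments of all orders. With probability at least $1-\delta$ over the initialization, the following holds for every benchmark and every admissible $\varepsilon$. Put*

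$$
D:=1+|f|+\frac{80\,pB^2\sigma^2\|M\|_F^2}{\varepsilon},\qquad \gamma:=\frac{\varepsilon}{2000\,\sigma^2D}.
$$

*(a) In the gated model with $L\ge\gamma^{-6}$, we have $\mathcal L(\theta(\zeta))\le\mathcal L^\star+\varepsilon$ for all $\zeta\ge\gamma^{-7}$.*

*(b) In the plain model with $L\ge N_0\exp(\gamma^{-3})$, we have $\mathcal L(\theta(\zeta))\le\mathcal L^\star+\varepsilon$ for all $\zeta\ge1$.*

For example, take any distribution on $[-1,1]^T$ and any $B$ with $10B\sqrt{s/T}\le1$. At the stated depth and time, the expected average regret against order-$s$ autoregressions of norm at most $B$ is at most $10B\sqrt{s/T}$.

Both proofs bound the decrease of the loss from below, assuming that it stays above $\mathcal L^\star+\varepsilon$. In the plain model, the last $n$ layers remain close to the identity for a time of order $1/n$. Their contributions sum to a harmonic series, which gives a decrease of order $\log L$. In the gated model, we show that the last layers grow by almost the same factor, although their gradients change during training. Each layer then contributes a fixed amount, which gives a decrease of order $L$.

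We now return to system (1). Let $\hat y^{\rm KF}_t$ be the conditional mean of $y_t$ given the past observations and the true system parameters.

**Theorem 4.2.** *Under Assumption 3.1, there is a constant $C$, depending only on $(d,\kappa,\pi)$, with the following property. Let $T\ge C$, $s=\lceil T^{1/3}\rceil$, $1\le m\le T$ and $\sigma^2=m+(s+1)\|y\|_E^2$. Train either*

*(a) the gated model with $L\ge T^C$, for a time $\zeta\ge T^C$; or*

*(b) the plain model with $L\ge N_0\exp(T^C)$, for a time $\zeta\ge1$.*

*Then, with probability at least $1-\delta$ over the initialization,*

$$
\frac1T\sum_{t=1}^T\mathbb E\big(u_t-\hat y_t^{\rm KF}\big)^2\le C\,T^{-1/(2\omega+3)}\log T . \tag{9}
$$

The proofs of all three results are in Appendix B.

### 4.1 DISCUSSION

The error in (9) is absolute. For an integrated system, the variance of $y_t$ can grow like $t^{2\omega-1}$, and the distance to the KF still tends to zero. Gradient flow achieves this without being told which differencing filter to use.

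The result gives the Gradient Descent head of Vladarean et al. (2026) a second role. In one layer, that head is the optimal predictor for window size one. In a deep network, it is a test that the residual must pass before training can stall. The trained layers need not implement Gradient Descent themselves, and we make no claim about which algorithm they implement.

The proof controls only a shrinking set of final layers. All earlier weights may move far from their initial values. For the same reason, $h^0$ may be replaced by the output of any causal network trained jointly with (3), including one with softmax attention and MLPs. It suffices that this network initially outputs zero and is smooth in its parameters, with outputs and derivatives locally bounded by polynomials in $|y|$.

## 5 LIMITATIONS & FUTURE DIRECTIONS

We have shown that population gradient flow on the causal objective brings deep normalized linear attention to parity with the KF under Assumption 3.1. Several gaps remain.

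- We give no polynomial bound on the number of discrete steps or training sequences.
- The exponents in the depth and time bounds are large. The polynomial bounds also rely on the gated initialization.
- The rate (9) is slower than the $\mathrm{polylog}(T)/T$ rate that online least squares attains for a fixed system (Tsiamis & Pappas, 2023).
- Assumption 3.1 excludes unit-circle eigenvalues whose angles vary continuously across systems. These appear to require a whitening step learned in context.
- The analysis uses the normalization in (2) and direct access to the observation windows. It does not cover an unmodified softmax transformer.

## A SECTION 3 PROOFS

### A.1 PROOF OF LEMMA 3.1

Put $X_t:=\sum_{i<t}k_ik_i^\top$ and $E_t:=\tau+\sum_{i<t}|k_i|^2$. Since $|q_t|\le|k_t|$,

$$
\|X_t\|\le E_t\le\tau_t=E_t+|q_t|^2\le E_{t+1}. \tag{10}
$$

In particular, $\tau_t$ is nondecreasing. We have $\operatorname{Att}(h;Q)_t=X_tQ^\top q_t/\tau_t$, which is linear in $Q$ and has norm at most $\|Q\||q_t|$. This proves the first two bounds.

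For the third, differentiate in a direction $\partial h$. Put $d_t:=|\partial h_t|$ and $b_t:=\sum_{i<t}|k_i|d_i$. Both $|\partial q_t|$ and $|\partial k_t|$ are at most $d_t$. Hence $\|\partial X_t\|\le2b_t$ and $|\partial\tau_t|\le2b_t+2|q_t|d_t$. The product rule and (10) give

$$
|\partial\operatorname{Att}_t|\le\|Q\|\big(3d_t+4|q_t|b_t/\tau_t\big).
$$

We bound the second term by a weighted Hardy inequality. By Cauchy–Schwarz,

$$
b_t^2\le\Big(\sum_{i<t}\frac{E_{i+1}-E_i}{\sqrt{E_{i+1}}}\Big)\Big(\sum_{i<t}\sqrt{E_{i+1}}\,d_i^2\Big)\le2\sqrt{E_t}\sum_{i<t}\sqrt{E_{i+1}}\,d_i^2 .
$$

Moreover, by (10),

$$
\sum_{t>i}\frac{|q_t|^2\sqrt{E_t}}{\tau_t^2}\le\sum_{t>i}\frac{\tau_t-E_t}{\tau_t^{3/2}}\le\int_{E_{i+1}}^\infty x^{-3/2}\,dx=\frac2{\sqrt{E_{i+1}}}.
$$

Together these give $\sum_t(|q_t|b_t/\tau_t)^2\le4\sum_id_i^2$. Each head is therefore $11\|Q\|$-Lipschitz in $|\cdot|_T$. The Lipschitz constant of $F$ is at most $\sqrt{1+121\cdot4}<23$. $\square$

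### A.2 EXISTENCE OF THE FLOW

For fixed $y$, the network is smooth in $\theta$. Since $\tau_t\ge1$, each of its derivatives is bounded by a polynomial in $|y|$, locally uniformly in $\theta$. Thus $\mathcal L$ is smooth, and we may differentiate under the expectation. Along the flow, $\mathcal L$ is nonincreasing and

$$
\int_0^\zeta|\dot\theta|^2\le\mathcal L(\theta(0))=\tfrac12\|y\|_E^2\le\tfrac12\sigma^2. \tag{11}
$$

The flow therefore stays bounded on bounded time intervals and exists for all time.

## B SECTION 4 PROOFS

### B.1 PRELIMINARIES

Suppose that a hidden sequence $h$ has residual $\|r\|_E\le\sigma$. Then $\|u\|_E\le2\sigma$, so

$$
\|q(h)\|_E^2\le\|k(h)\|_E^2\le(s+1)\|y\|_E^2+(m-1)+4\sigma^2\le5\sigma^2. \tag{12}
$$

By (11), this applies to $h^L$ at all training times.

**Lemma B.1.** *Let $Z_1,Z_2,\dots$ be independent standard matrices. With probability at least $1-\delta$, for every $n\ge N_0$, every $Q\in\mathbb R^{p\times p}$ can be written as*

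$$
Q=\frac1n\sum_{j\le n}c_jZ_j\qquad\text{with}\qquad\frac1n\sum_{j\le n}c_j^2\le6p^2\|Q\|_F^2 .
$$

**Proof.** We use the matrix Chernoff bound (Tropp, 2012). Consider independent positive semidefinite matrices of size $p^2$ and norm at most one, whose sum has mean $\mu I$. The least eigenvalue of the sum is at most $\mu/2$ with probability at most $p^2e^{-\mu/8}$.

Let $z_j:=\operatorname{vec}Z_j$. Then $|z_j|\le1$ and $\mathbb Ez_jz_j^\top=I/(3p^2)$. Hence $G_n:=\frac1n\sum_{j\le n}z_jz_j^\top\succeq I/(6p^2)$ except with probability $p^2e^{-n/(24p^2)}$. Summed over $n\ge N_0$, these probabilities are at most $25p^4e^{-N_0/(24p^2)}\le\delta$. Take $c_j:=z_j^\top G_n^{-1}\operatorname{vec}Q$. $\square$

We work on this event from now on. In the plain model, we enumerate the matrices $\mathbf Q_l(0)$ from the last layer backwards. In both models, $\|\mathbf Q_l(0)\|_F\le1$.

### B.2 PROOF OF LEMMA 4.1

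Let $G_t:=\sum_{i\le t}r_i\phi_i$. Then

$$
2r_t\phi_t^\top G_{t-1}=|G_t|^2-|G_{t-1}|^2-r_t^2|\phi_t|^2 .
$$

Since $\tau_t$ is nondecreasing, summation by parts gives, on every sequence,

$$
\sum_t\frac{r_t\,\phi_t^\top G_{t-1}}{\tau_t}\ge\frac{|G_T|^2}{2\tau_T}-\sum_t\frac{r_t^2|\phi_t|^2}{2\tau_t}. \tag{13}
$$

Fix $|\beta|\le B$ and put $r_t^\beta:=y_t-f^\top\bar y_t-\beta^\top\phi_t$. By convexity of the square,

$$
\frac12\sum_t\big(r_t^2-(r_t^\beta)^2\big)\le\sum_tr_t(r_t-r_t^\beta)=\sum_tr_t(f^\top\bar y_t-u_t)+\beta^\top G_T .
$$

Now use $\beta^\top G_T\le\lambda|G_T|^2/(2\tau_T)+\tau_TB^2/(2\lambda)$ together with (13):

$$
\frac12\sum_t\big(r_t^2-(r_t^\beta)^2\big)\le\sum_tr_tg_t+\frac{\tau_TB^2}{2\lambda}+\frac\lambda2\sum_t\frac{r_t^2|\phi_t|^2}{\tau_t}. \tag{14}
$$

The right side does not depend on $\beta$. We maximize the left side over $\beta$, divide by $T$, and take expectations.

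By (12), $\mathbb E\tau_T\le\tau+5T\sigma^2=2\tau$. The middle term thus contributes at most $\tau B^2/(\lambda T)=\varepsilon/4$.

For the last term, note that $\tau_t\ge\max(\tau,u_t^2)$. This gives both $\tau r_t^2/\tau_t\le r_t^2$ and $\tau r_t^2/\tau_t\le2(y_t^2+\tau)$. Use the first bound when $|\phi_t|\le R$. Otherwise, use the second bound and (5). With $\mathcal L:=\frac12\|r\|_E^2$, the last term contributes at most $\eta(\mathcal L+1)$, where by (7)

$$
\eta:=\frac{\lambda R^2}\tau=\frac{4B^2R^2}{\varepsilon T}\le\frac{\varepsilon}{16(\mathcal L^\star+1)}.
$$

Consequently,

$$
\langle r,g\rangle_E\ge(1-\eta)(\mathcal L-\mathcal L^\star)-\frac\varepsilon4-\eta(\mathcal L^\star+1)\ge\frac{15\varepsilon}{16}-\frac\varepsilon4-\frac\varepsilon{16}>\frac\varepsilon2 .\qquad\square
$$

### B.3 GRADIENTS OF THE LAST LAYERS

Put $\Lambda:=500\sigma^2$. In Sections B.3–B.5, we rescale time so that $\dot\theta=-\nabla\mathcal L/\Lambda$. Rescaled time $\zeta$ corresponds to original time $\zeta/\Lambda$, and (11) becomes

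$$
\int_0^\infty|\dot\theta|^2\le\frac1{1000}. \tag{15}
$$

Note that $\gamma=\varepsilon/(4D\Lambda)\le1/2000$.

Let $W_l:=a_lV_l$ and $P_l:=-\Lambda^{-1}\partial\mathcal L/\partial W_l$. Let $r$ be the residual of the full network. Define a reference gradient $P_l^\circ$ by

$$
\langle P_l^\circ,\Delta\rangle:=\Lambda^{-1}\big\langle re_1,\ \Delta F(h^L;\mathbf Q_l(0))\big\rangle_E\quad\text{for all }\Delta .
$$

We say that the layers $j\ge l$ form a *$\mu$-small tail* if

$$
\sum_{j\ge l}\|W_j\|_F\le\mu\qquad\text{and}\qquad\|\mathbf Q_j-\mathbf Q_j(0)\|_F\le\mu\quad\text{for all }j\ge l.
$$

**Lemma B.2.** *At any training time, every layer $j$ in a $\mu$-small tail with $\mu\le1/100$ satisfies*

$$
\|P_j\|_F\le1,\qquad\|P_j-P_j^\circ\|_F\le\mu,\qquad\|\dot{\mathbf Q}_j\|_F\le\|W_j\|_F .
$$

**Proof.** Let the tail start at layer $l$, and put $\Xi:=\max_{j\ge l-1}\|h^j-h^L\|_E$. By Lemma 3.1 and (12), $\Xi\le3\mu(3\sigma+\Xi)$. Thus $\Xi\le10\mu\sigma$. For $j\ge l$, it follows that $\|q(h^{j-1})\|_E\le3.1\sigma$ and

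$$
\|F(h^{j-1};\mathbf Q_j)\|_E\le10\sigma,\qquad\|F(h^{j-1};\mathbf Q_j)-F(h^L;\mathbf Q_j(0))\|_E\le233\mu\sigma .
$$

Let $J_j$ be the Jacobian of $h^j\mapsto h^L$. On every sequence, Lemma 3.1 gives $\|J_j-I\|\le e^{23\mu}-1\le26\mu$. The chain rule reads

$$
\Lambda\langle P_j,\Delta\rangle=\big\langle re_1,\ J_j\Delta F(h^{j-1};\mathbf Q_j)\big\rangle_E .
$$

Since $\|r\|_E\le\sigma$, Cauchy–Schwarz yields

$$
\Lambda\|P_j\|_F\le13\sigma^2,\qquad\Lambda\|P_j-P_j^\circ\|_F\le(260+233)\mu\sigma^2 .
$$

Likewise, the second bound in Lemma 3.1 gives $\|\nabla_{\mathbf Q_j}\mathcal L\|_F\le1.26\cdot3.1\,\sigma^2\|W_j\|_F$. Divide each bound by $\Lambda$. $\square$

**Lemma B.3.** *Let $\varepsilon$ be admissible.*

*(a) In the gated model, all $P_l^\circ$ equal one matrix $P^\circ$. There is a time-independent $\hat\Delta$ with $\|\hat\Delta\|_F=1$ such that $\langle P^\circ,\hat\Delta\rangle\ge2\gamma$ whenever $\mathcal L\ge\mathcal L^\star+\varepsilon$.*

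*(b) In the plain model, whenever $\mathcal L\ge\mathcal L^\star+\varepsilon$ and $N_0\le n\le L$,*

$$
\frac1n\sum_{l>L-n}\|P_l^\circ\|_F^2\ge4\gamma^2 .
$$

**Proof.** Let $Q^\star$ equal $M^\top M$ on the window coordinates and zero elsewhere. Put $\nu_0:=(f,-e_1,0)$ and $\nu_1:=(0,-e_1,1)$. For the tokens built from $h^L$, we have $\nu_1^\top k_i=r_i$. The direction (8) is therefore

$$
g_t=\nu_0^\top q_t+\lambda\,\nu_1^\top\operatorname{Att}(h^L;Q^\star)_t .
$$

Expand $Q^\star$ by Lemma B.1, and recall that $\operatorname{Att}$ is linear in $Q$. Note also that

$$
|\nu_0|^2+2\lambda^2\cdot6p^2\|Q^\star\|_F^2\le D^2 .
$$

In case (a), let $\Delta$ have first row $\big(\nu_0,\ \lambda c_1\nu_1/\sqrt H,\ \dots,\ \lambda c_H\nu_1/\sqrt H\big)$ and zeros elsewhere. Then $\|\Delta\|_F\le D$. Lemma 4.1 gives

$$
\langle P^\circ,\Delta\rangle=\langle r,g\rangle_E/\Lambda\ge\varepsilon/(2\Lambda)=2\gamma D.
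$$

Take $\hat\Delta:=\Delta/\|\Delta\|_F$.

In case (b), let $\Delta_l$ have first row $(\nu_0,\lambda c_l\nu_1)$ and zeros elsewhere. Averaging over the last $n$ layers gives $\frac1n\sum\|\Delta_l\|_F^2\le D^2$ and $\frac1n\sum\langle P_l^\circ,\Delta_l\rangle\ge2\gamma D$. Apply Cauchy–Schwarz. $\square$

### B.4 PROOF OF THEOREM 4.1(b)

Suppose that $\mathcal L\ge\mathcal L^\star+\varepsilon$ throughout the rescaled interval $[0,1]$. Here $W_l=V_l$ and $\dot V_l=P_l$.

Fix $n$ with $N_0\le n\le L$. As long as the last $n$ layers form a $1/100$-small tail, Lemma B.2 gives

$$
\|V_l\|_F\le\zeta,\qquad\|\mathbf Q_l-\mathbf Q_l(0)\|_F\le\zeta^2/2
$$

for these layers. For $\zeta\le\gamma/n$, these bounds make the tail $\gamma$-small. Since $\gamma<1/100$, continuity shows that it is $\gamma$-small on all of $[0,\gamma/n]$.

Lemmas B.2 and B.3(b) and the triangle inequality then give $\sum_{l>L-n}\|P_l\|_F^2\ge n\gamma^2$ on that interval. Integrating over the disjoint intervals $(\gamma/(n+1),\gamma/n]$,

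$$
\int_0^1|\dot\theta|^2\ge\gamma^3\sum_{n=N_0}^L\frac1{n+1}\ge\gamma^3\log\frac{L+2}{N_0+1}\ge1-\gamma^3\log2 .
$$

This contradicts (15). The loss thus falls below $\mathcal L^\star+\varepsilon$ by original time $1/\Lambda\le1$, and it stays there by monotonicity. $\square$

### B.5 PROOF OF THEOREM 4.1(a)

Put $N:=\lceil\gamma^{-6}\rceil\le L$, $\zeta^\star:=(N+1)/\gamma$, $\mu:=\gamma^4/24$ and $\alpha_l:=2^{-l}$. Suppose that $\mathcal L\ge\mathcal L^\star+\varepsilon$ on $[0,\zeta^\star]$. The flow satisfies

$$
\dot a_l=\langle P_l,V_l\rangle,\qquad\dot V_l=a_lP_l .
$$

It conserves $a_l^2-\|V_l\|_F^2=\alpha_l^2$. Hence $a_l\ge\alpha_l$, $\|V_l\|_F\le a_l$ and $\|W_l\|_F\le a_l^2$. Define

$$
I_j(\zeta):=\alpha_j^2+2\int_0^\zeta a_j^2,\qquad S_l:=\sum_{j\ge l}I_j,\qquad\zeta_l:=\inf\{\zeta:S_l(\zeta)\ge\mu\}.
$$

Fix $l\le N$ with $S_l(0)<\mu$. In Steps 1–3, we take $j\ge l$ and times in $[0,\min(\zeta_l,\zeta^\star)]$.

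**Step 1: the tail is small.** As long as the layers $j\ge l$ form a $1/100$-small tail, Lemma B.2 gives $\frac d{d\zeta}a_j^2\le2a_j^2$ and $\|\dot{\mathbf Q}_j\|_F\le a_j^2$. Thus $a_j^2\le I_j$ and $\|\mathbf Q_j-\mathbf Q_j(0)\|_F\le I_j$, so the tail is $S_l$-small. Since $S_l\le\mu<1/100$, continuity extends this to the whole interval. Lemmas B.2 and B.3(a) now give

$$
\|P_j\|_F\le1,\qquad\langle P_j,\hat\Delta\rangle\ge\gamma,\qquad\|P_j-P_l\|_F\le2S_l . \tag{16}
$$

**Step 2: the gates grow.** Put $b_j:=\langle V_j,\hat\Delta\rangle$ and $\varrho_j:=(\alpha_j^2+b_j^2)^{1/2}\le a_j$. By (16),

$$
\dot b_j\ge\gamma a_j\ge\gamma\varrho_j.
$$

Hence $b_j$ and $\varrho_j$ are nondecreasing, and $a_j\ge\varrho_j\ge\alpha_j\cosh(\gamma\zeta)$. Since $a_l^2\le\mu\le1$, this forces $\zeta_l\le(l+1)(\log2)/\gamma<\zeta^\star$.

We also have $\|V_j\|_F\le\int_0^\zeta a_j\le b_j/\gamma$. Therefore

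$$
a_j\le\varrho_j/\gamma. \tag{17}
$$

Using (17) and the monotonicity of $\varrho_j$,

$$
I_j\le\alpha_j^2+2\,\frac{\varrho_j}\gamma\,\frac{b_j}\gamma\le\frac{3a_j^2}{\gamma^2}.
$$

Integrating gives $\int_0^\zeta I_j\le3I_j(\zeta)/(2\gamma^2)$. Summing over $j\ge l$,

$$
\int_0^{\zeta_l}S_l\le\frac{3\mu}{2\gamma^2}. \tag{18}
$$

**Step 3: the gates grow by comparable factors.** Let $\mathcal B(P)$ be the self-adjoint map $(a,V)\mapsto(\langle P,V\rangle,aP)$. The vector $\xi_j:=(a_j,V_j)/\alpha_j$ solves

$$
\dot\xi_j=\mathcal B(P_j)\xi_j,\qquad\xi_j(0)=(1,0).
$$

Fix $j\ge l$ and $\bar\zeta\le\zeta_l$. On $[0,\bar\zeta]$, let $\psi=(\psi_0,U)$ solve the adjoint equation $\dot\psi=-\mathcal B(P_j)\psi$ with $\psi(\bar\zeta)=(1,0)$. It conserves $\psi_0^2-\|U\|_F^2=1$, so $\psi_0\ge\|U\|_F$. Since $U(\zeta)=\int_\zeta^{\bar\zeta}\psi_0P_j$, (16) gives $\langle U,\hat\Delta\rangle\ge0$.

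The pairing $\langle\psi,\xi_j\rangle$ is constant, and $\xi_l(0)=\xi_j(0)$. Hence $\Phi:=\langle\psi,\xi_l\rangle$ satisfies

$$
\Phi(0)=a_j(\bar\zeta)/\alpha_j,\qquad\Phi(\bar\zeta)=a_l(\bar\zeta)/\alpha_l .
$$

Let $V_l^\perp$ be the component of $V_l$ orthogonal to $\hat\Delta$, so that $a_l^2-\|V_l^\perp\|_F^2=\varrho_l^2$. Both $U$ and $V_l$ have nonnegative components along $\hat\Delta$. With (17), this gives

$$
\alpha_l\Phi\ge\psi_0\big(a_l-\|V_l^\perp\|_F\big)\ge\frac{\psi_0\varrho_l^2}{2a_l}\ge\frac{\gamma^2\psi_0a_l}2 .
$$

On the other hand, (16) gives

$$
\alpha_l|\dot\Phi|=\alpha_l\big|\langle\psi,\mathcal B(P_l-P_j)\xi_l\rangle\big|\le4S_l\,\psi_0a_l .
$$

Thus $|\frac d{d\zeta}\log\Phi|\le8S_l/\gamma^2$. By (18), $\log\Phi$ changes by at most $12\mu/\gamma^4=1/2$. We conclude that

$$
a_j^2/\alpha_j^2\le e\,a_l^2/\alpha_l^2\qquad\text{on }[0,\zeta_l]. \tag{19}
$$

**Step 4: every layer contributes.** By (19), $I_j\le e\,4^{l-j}I_l$ on $[0,\zeta_l]$. Hence $\mu=S_l(\zeta_l)\le4I_l(\zeta_l)$. Using (16) once more,

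$$
\int_0^{\zeta^\star}\|\dot V_l\|_F^2\ge\gamma^2\int_0^{\zeta_l}a_l^2\ge\frac{\gamma^2}2\Big(\frac\mu4-\alpha_l^2\Big).
$$

If instead $S_l(0)\ge\mu$, then $\alpha_l^2\ge3\mu/4$. The right side is then negative, so the outer inequality still holds. Summing over $l\le N$,

$$
\int_0^{\zeta^\star}|\dot\theta|^2\ge\frac{N\gamma^2\mu}8-\frac{\gamma^2}6\ge\frac1{192}-\frac{\gamma^2}6>\frac1{1000}.
$$

This contradicts (15). The loss thus falls below $\mathcal L^\star+\varepsilon$ by original time $\zeta^\star/\Lambda\le\gamma^{-7}$, and it stays there by monotonicity. $\square$

### B.6 PROOF OF THEOREM 4.2

Here $C$ denotes constants that depend only on $(d,\kappa,\pi)$ and may change from line to line. Put $n:=\lfloor T^{1/(2\omega+3)}\rfloor\le s$. We take $T$ large enough that $n\ge\max(2K,\log T)$.

Write $\pi(z)=\sum_j\pi_jz^j$, and let $\tilde y_t:=\sum_j\pi_jy_{t-j}$ be the differenced sequence. Choose $f$ and $M$ so that

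$$
f^\top\bar y_t=y_t-\tilde y_t,\qquad\phi_t=(\tilde y_{t-1},\dots,\tilde y_{t-n+K}).
$$

Then $|f|\le C$ and $\|M\|_F^2\le Cn$. In Steps 1–3, we condition on the system. All variables are then centered and jointly Gaussian.

**Step 1: moment bounds.** Assumption 3.1 forces the spectral radius of $A$ to be at most one. Its Schur form then gives $\|A^j\|\le C(1+j)^{d-1}$. Hence $\operatorname{Cov}(x_t)\preceq\Gamma I$ for all $t\le T$, with $\Gamma=T^C$.

For $t>K$, the variable $\tilde y_t$ equals $c^\top\tilde\pi(A)x_{t-K}$ plus at most $2K+1$ noise terms of bounded variance. Unroll $x_{t-K}$ and apply the summability condition. This gives

$$
\operatorname{Var}(\tilde y_t)\le C, \tag{20}
$$

and the same bound is immediate for $t\le K$.

Let $\Pi$ be the lower triangular matrix that maps $(y_1,\dots,y_{n+1})$ to $(\tilde y_1,\dots,\tilde y_{n+1})$. It has determinant one. By partial fractions, the absolute values of the first $n+1$ Taylor coefficients of $1/\pi$ sum to at most $Cn^\omega$. Thus $\|\Pi^{-1}\|\le Cn^\omega$.

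**Step 2: a good window length.** Consider two auxiliary trajectories of length $n+1$. The trajectory $y^0$ starts from $x_1=0$, and $y^\Gamma$ starts from $x_1\sim\mathcal N(0,\Gamma I)$. Define

$$
\begin{aligned}
\epsilon_i^0&:=\operatorname{Var}(y_i^0\mid y^0_1,\dots,y^0_{i-1}),&&1\le i\le n+1,\\
\epsilon_i&:=\operatorname{Var}(\tilde y_i^\Gamma\mid\tilde y^\Gamma_{K+1},\dots,\tilde y^\Gamma_{i-1}),&&K<i\le n+1 .
\end{aligned}
$$

The observation noise gives $\operatorname{Cov}(y^0)\succeq\kappa^{-1}I$. The matrix $\operatorname{Cov}(y^\Gamma)-\operatorname{Cov}(y^0)$ is positive semidefinite, has rank at most $d$, and has norm at most $T^C$. Therefore

$$
\det\operatorname{Cov}(y^\Gamma)\le T^C\det\operatorname{Cov}(y^0)=T^C\prod_{i=1}^{n+1}\epsilon_i^0 .
$$

Moreover,

$$
\operatorname{Cov}(\tilde y^\Gamma)=\Pi\operatorname{Cov}(y^\Gamma)\Pi^\top\succeq(Cn^{2\omega})^{-1}I. \tag{21}
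$$

The conditional covariance of the first $K$ coordinates of $\tilde y^\Gamma$, given the others, obeys the same lower bound. Hence

$$
\det\operatorname{Cov}(y^\Gamma)=\det\operatorname{Cov}(\tilde y^\Gamma)\ge(Cn^{2\omega})^{-K}\prod_{i>K}\epsilon_i .
$$

Since $\epsilon_i^0\le C$ for $i\le K$, the two determinant bounds give $\sum_{i>K}\log(\epsilon_i/\epsilon_i^0)\le C\log T$. We can therefore fix an index $i\in\{K+1,\dots,n+1\}$ with

$$
\epsilon_i\le\epsilon_i^0\exp(C\log T/n). \tag{22}
$$

**Step 3: comparison with the KF.** Let $\epsilon_t^{\rm KF}:=\operatorname{Var}(y_t\mid y_1,\dots,y_{t-1})$ for the actual trajectory. For $t\ge i$, revealing the state $x_{t-i+1}$ reduces this variance to $\epsilon_i^0$. Since $y_t-\tilde y_t$ is a function of the past, (20) gives

$$
\epsilon_i^0\le\epsilon_t^{\rm KF}\le\operatorname{Var}(\tilde y_t)\le C .
$$

With (22) and $n\ge\log T$, this yields $\epsilon_i\le\epsilon_t^{\rm KF}+C\log T/n$ for all $t\ge i$. In particular, $\epsilon_i\le C$.

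Let $\beta$ contain the regression coefficients of $\tilde y_i^\Gamma$ on $(\tilde y^\Gamma_{i-1},\dots,\tilde y^\Gamma_{K+1})$, padded with zeros to length $n-K$. By (21), $\epsilon_i\ge|\beta|^2/(Cn^{2\omega})$. Hence $|\beta|\le B:=Cn^\omega$, uniformly over systems.

For $t\ge i$, the error $\tilde y_t-\beta^\top\phi_t$ is a linear function of $(y_{t-i+1},\dots,y_t)$. This block is a trajectory started from a state with covariance at most $\Gamma I$. The error therefore has second moment at most $\epsilon_i$.

Each of the at most $n$ earlier positions has second moment at most $CnB^2$, by (20). Their contribution to the average is at most $Cn^{2\omega+2}/T\le C/n$. Averaging over positions and then over the prior,

$$
\mathcal L^\star\le\mathcal L^{\rm KF}+\frac{C\log T}n,\qquad\mathcal L^{\rm KF}:=\frac1{2T}\sum_t\mathbb E\,\epsilon_t^{\rm KF}\le C . \tag{23}
$$

**Step 4: applying Theorem 4.1.** Given the system, the coordinates of $\phi_t$ are Gaussian with variance at most $C$. Thus

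$$
\mathbb P(|\phi_t|>R)\le2n\exp\big(-R^2/(Cn)\big).
$$

By Step 1, $\sigma^2$, $\tau$ and $\mathbb E[(\tau+y_t^2)^2|\phi_t|^4]$ are all at most $T^C$. Cauchy–Schwarz then shows that (5) holds with $R^2=Cn\log T$.

Take $\varepsilon:=(\log T)/n\le1$. The right side of (7) is at most $Cn^{2\omega+3}/\log T$, which is at most $T$ for large $T$. So $\varepsilon$ is admissible, and $\gamma^{-1}\le T^C$. Under the stated conditions on depth and time, Theorem 4.1 and (23) give

$$
\mathcal L(\theta(\zeta))\le\mathcal L^{\rm KF}+\frac{C\log T}n .
$$

Finally, $u_t$ depends only on past observations, so it is orthogonal to the innovation $y_t-\hat y_t^{\rm KF}$. The same holds for $\hat y_t^{\rm KF}$. Hence

$$
\tfrac12\|u-\hat y^{\rm KF}\|_E^2=\mathcal L(\theta(\zeta))-\mathcal L^{\rm KF},
$$

which proves (9). $\square$
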